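\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newcommand{\F}{\mathcal F_{r,n}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\s}{\mathbf s}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step-#1:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\conv}{conv}

\title{Minimax Convergence Rates of a Localized Neural Network\\ for Spatial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized neural network predicts the response at one site from random fields observed at the surrounding lattice sites. For \texttt{tanh} networks with two hidden layers and $\ell_1$-bounded weights, with $n$ replicates, $n^\psi$ neighbors and width $n^\beta$, Thakur (2024) gave a squared estimation error of order $n^{\psi+\beta-1}\log n$. Norm-based theory gives $n^{-1/2}$ up to logarithms. Neither bound uses the spatial dependence of the inputs. We prove that, for input fields of smoothness $\kappa$ in $d$ dimensions, the same least squares estimator attains $n^{-(2\kappa+d)/(2\kappa+2d)+o(1)}$, whatever the width and the number of neighbors. For fixed weight bounds this holds when the volume of the neighborhood is $o(\log n)$. The exponent is sharp, and so is the scale $\log n$: above it the minimax rate of a wide network is $n^{-1/2+o(1)}$. For Gaussian Mat\'ern inputs we find the minimax exponent for all $\beta\ge0$ and $\psi>0$, on both sides of this threshold and in the presence of a nugget. Least squares attains it in every case.
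\end{abstract}

\section{Introduction}
The estimation error of a neural network is usually bounded in one of two ways. The first counts weights and gives a squared error of order $W/n$, up to logarithms, for $W$ weights and $n$ observations. It is used in \cite{schmidt,kohler} for deep networks and in \cite{shen} for sieves with one hidden layer. The second uses $\ell_1$ norms of the weights and gives $n^{-1/2}$, with only a logarithmic dependence on the number of inputs \cite{bartlett,barron}. The lower bounds in \cite{klusowski,barron} show that this is close to optimal for high-dimensional inputs without further structure.

In spatial statistics, \cite{chen} feeds spatial basis functions to a network and \cite{zhan} fits a network by generalized least squares. Thakur \cite{thakur} introduced a localized two-layer deep neural network (2-DNN), whose inputs are the responses and covariates on a neighborhood that becomes denser and larger with $n$. Theorem~3 of that paper is its main result. With $o(n^\psi)$ neighbors, width $o(n^\beta)$ and $\psi+\beta<1$, it bounds the squared error by the squared approximation error plus $O_P(n^{\psi+\beta-1}\log n)$.

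Values of a field at nearby sites are strongly correlated, and for linear models this is known to help. For the Lasso, Corollary~4.2 and Example~6.2 of \cite{geer} give the rate $n^{-(2\kappa+d)/(2\kappa+2d)}$, up to logarithms, when the set of regressors has covering dimension $d/\kappa$; see also \cite{koltchinskii}. For nonlinear maps of functional inputs, \cite{reinhardt} proves algebraic rates over classes defined by holomorphy, with networks whose size is tuned to $n$. Minimax rates for such classes are obtained in \cite{hoang}, where lower bounds on Gaussian spaces are left open. These results leave the following questions about the 2-DNN unanswered.
\begin{description}
\item[Question-1] \emph{Must the rate deteriorate as the lattice is refined and the network is widened?}
\item[Question-2] \emph{How do the variogram parameters enter the rate?} This is posed as an open problem in the conclusion of \cite{thakur}.
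\item[Question-3] \emph{How fast can the radius of the neighborhood grow before the rate changes?}
\end{description}
We answer all three. On a neighborhood of volume $o(\log n)$, a 2-DNN with bounded weight norms, of any width and with any number of inputs, attains the exponent of the linear model (Theorem~\ref{thm:main}). This is faster than $n^{-1/2}$ by a power of $n$ for every $\kappa>0$, and the condition $\psi+\beta<1$ disappears. Theorem~\ref{thm:any} treats neighborhoods of any size. Theorem~\ref{thm:minimax} gives matching lower bounds under the Gaussian Mat\'ern law itself. The smoothness and the presence of a nugget determine the exponent, while the sill and the range do not. Unlike \cite{thakur}, we assume sub-Gaussian errors. We make no assumption on VC dimensions or covering numbers.

The proofs build on several earlier ideas. Weighted summability of Taylor coefficients in a locally supported basis comes from \cite{bachmayr}, and holomorphy of networks in many decaying inputs is used in \cite{longo}. Our covering of a Gaussian law follows \cite{kuelbs,vaart}. Packings made of sparse ridge functions appear in \cite{klusowski}. What we add for the upper bound is that the input space can be cut into $n^{o(1)}$ cells, on each of which the whole network class lies in one weighted $\ell_1$ ball of power series. For the lower bound we store one bit per weight in a mixed derivative of high order.

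Section~\ref{sec:local} describes the design and the estimator. Section~\ref{sec:asym} states the theorems, and Section~\ref{sec:result} compares them with earlier rates. The proofs are in the appendices.

\section{Methodology}
\subsection{Localized DNN}\label{sec:local}
We first describe the neighborhood and the fields observed on it, and then the network.

\subsubsection{Spatial Sampling Regions}
We use the mixed increasing design of \cite{lahiri,thakur}. The sites are the points of $\eta_n\mathcal Z^d$ in a region $\mathcal R_n\subset\R^d$, where $\mathcal Z^d$ is a fixed rectangular lattice and $\eta_n\to0$. The neighborhood of a target site $\s_0$ consists of the other sites within distance $\delta_n$ of it. We choose the unit of length so that $\delta_n\ge1$, and assume that this ball lies in $\mathcal R_n$. The number of neighbors is $\Gamma_n\asymp(\delta_n/\eta_n)^d$. The upper bounds below hold equally for any $\Gamma_n$ sites in the ball.

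At each neighbor we observe $p+1$ input fields, namely $p$ covariates and a response surface. Their values form a vector $Z\in\R^D$, where $D=(p+1)\Gamma_n$.

\begin{ass}\label{ass:tail}
For all $l\le D$ and $x>0$, $P(|Z_l|>Ax)\le2e^{-x^2/2}$.
\end{ass}

Bounded inputs satisfy this under any dependence. To express spatial dependence, call a map $F$ from $\R^d$ to a Banach space \emph{$(\kappa,A)$-smooth} if $\sup_\s\|F(\s)\|\le A$ and, on every cube of side $h\le1$, $F$ is within uniform distance $Ah^\kappa$ of a polynomial of degree at most $\lfloor\kappa\rfloor$ with coefficients in that space.

\begin{ass}\label{ass:smooth}
The input fields are $G_k+U_k$, $1\le k\le p+1$. The $G_k$ are jointly centered Gaussian and are $(\kappa,A)$-smooth as maps into $L^2(\Omega)$. The $U_k$ are $(\kappa,A)$-smooth as maps into $L^\infty(\Omega)$.
\end{ass}

No stationarity or independence is required. The term $U_k$ may be a trend, or any non-Gaussian field with paths in a fixed H\"older ball. Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:tail} with $2A$ in place of $A$.

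A Gaussian Mat\'ern field with smoothness $\kappa>0$ has spectral density of order $(1+|\omega|^2)^{-\kappa-d/2}$, and it satisfies Assumption~\ref{ass:smooth}. Indeed, on a cube of side $h$, replace $e^{i\omega\cdot\s}$ in the spectral representation by its Taylor polynomial if $|\omega|\le1/h$, and by zero otherwise. The mean square error is at most
\[
C\int\min\{1,(h|\omega|)^{2\lfloor\kappa\rfloor+2}\}(1+|\omega|^2)^{-\kappa-d/2}\,d\omega\le Ch^{2\kappa}.
\]

\subsubsection{Spatial DNN}
We observe $n\ge2$ independent copies $(Z_t,Y_t)$ of the input vector and the response at $\s_0$, where
\[
Y_t=f_0(Z_t)+\epsilon_t,\qquad E(e^{u\epsilon_t}\mid Z_t)\le e^{\sigma^2u^2/2}\quad(u\in\R).
\]
For $V_1,V_2\ge1$, the class $\F$ consists of the functions
\begin{equation}\label{eq:net}
\begin{gathered}
f(z)=\vartheta_0+\sum_{i=1}^r\vartheta_i\tanh\Big(\nu_{i0}+\sum_{j=1}^r\nu_{ij}\tanh\Big(\upsilon_{ij0}+\sum_{l=1}^D\upsilon_{ijl}z_l\Big)\Big),\\
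\sum_{i=0}^r|\vartheta_i|\le V_2,\qquad\max_i\sum_{j=0}^r|\nu_{ij}|\le V_2,\qquad\max_{i,j}\sum_{l=0}^D|\upsilon_{ijl}|\le V_1.
\end{gathered}
\end{equation}
We treat two architectures together. The \emph{tree} network is \eqref{eq:net} as written, which is the class displayed in \cite{thakur}. It has $M=r^2$ nodes in the first layer. In the \emph{fully connected} network, which the algorithm of \cite{thakur} fits, $\upsilon_{ijl}$ does not depend on $i$, and $M=r$. In both cases the number of weights is of order
\[
W=r^2+MD.
\]
Let $\mathbb L_n(f)=n^{-1}\sum_t\{Y_t-f(Z_t)\}^2$. The estimator is any measurable $\hat f_n\in\F$ with $\mathbb L_n(\hat f_n)\le\min_{\F}\mathbb L_n+\Xi_n$, where $\Xi_n\ge0$ is the optimization error.

\subsection{Asymptotic Analysis}\label{sec:asym}
Write $\|f\|_n^2=n^{-1}\sum_tf(Z_t)^2$ and $\|f\|^2=Ef(Z)^2$. We say that $\hat f_n$ \emph{attains the rate} $\zeta_n$ if, for every fixed $f^*\in\F$, with probability at least $1-C/n$,
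\begin{align}
\|\hat f_n-f_0\|_n^2&\le C\big(\|f^*-f_0\|_n^2+\Xi_n+\zeta_n\big),\label{eq:emp}\\
\|\hat f_n-f_0\|^2&\le C\big(\|f^*-f_0\|^2+\|f^*-f_0\|_n^2+\Xi_n+\zeta_n\big).\label{eq:pop}
\end{align}
Taking $f^*$ to be the sieve approximation $\pi_{r,n}f_0$ in \eqref{eq:emp} gives the form of the statement in \cite{thakur}. Inequality \eqref{eq:pop} controls prediction at a new replicate. In Theorems~\ref{thm:main} and~\ref{thm:any}, constants depend only on $d,p,\kappa,A,\sigma$, and on $\varepsilon$ where it occurs. Put
\[
\gamma=\frac d{2\kappa+2d},\qquad\theta=\frac\kappa{\kappa+d}=1-2\gamma,\qquad V=V_1V_2,\qquad v_n=\delta_n^dV^{d/\kappa}.
\]

\subsubsection{Asymptotic Convergence}
Our main bound involves neither the width nor the number of neighbors.

\begin{theorem}[Convergence rate]\label{thm:main}
Let Assumption~\ref{ass:smooth} hold and let $\varepsilon>0$. For all $r,\Gamma_n,\delta_n,V_1,V_2$, the estimator $\hat f_n$ attains the rate
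\[
\zeta_n=e^{Cv_n}\,n^{-\frac{2\kappa+d}{2\kappa+2d}+\varepsilon}.
\]
In particular, if $v_n=o(\log n)$ and $\Xi_n=O_P(n^{\gamma-1})$, then for every $\varepsilon>0$
\[
\|\hat f_n-f_0\|_n=O_P\Big(\max\Big\{\|\pi_{r,n}f_0-f_0\|_n,\ n^{-\frac{2\kappa+d}{4\kappa+4d}+\varepsilon}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The estimator does not use $\kappa$, so it adapts to the smoothness of the fields. The width can be increased to reduce the approximation error at no cost in $\zeta_n$. The factor $e^{Cv_n}$ makes the bound uninformative on large neighborhoods, and the next theorem covers those.

\begin{theorem}[Arbitrary neighborhoods]\label{thm:any}
Let $L=\log(nDV)$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:tail}, $\hat f_n$ attains the rate $\min\{V_2^2WL/n,\ V_1V_2^3L/\sqrt n\}$. In \eqref{eq:emp} the factor $V_2^2$ of the first term can be omitted.
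\item[(ii)] Under Assumption~\ref{ass:smooth}, it also attains the rate
\[
V^4L^{3/2}\,\frac{r^2+(M\delta_n^d)^\theta n^\gamma}n.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

Part (i) records the two classical bounds for this class, and we do not claim it as new. Part (ii) replaces the $MD$ first-layer weights by $(M\delta_n^d)^\theta n^\gamma$, which does not grow under infill.

\subsubsection{Minimax Optimality}
We now show that these bounds cannot be improved by any power of $n$. Let $r\ge2$ and
\begin{equation}\label{eq:growth}
r=n^{\beta+o(1)},\qquad\Gamma_n=n^{\psi+o(1)},\qquad\delta_nV=n^{o(1)},\qquad\beta\ge0,\ \psi>0.
\end{equation}
Put $\mu=\beta$ for the fully connected network and $\mu=2\beta$ for the tree. Then $M=n^{\mu+o(1)}$ and $W=n^{w+o(1)}$, where $w=\max\{2\beta,\mu+\psi\}$.

\begin{theorem}[Minimax exponent]\label{thm:minimax}
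Assume \eqref{eq:growth}. Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs, and let the law of the inputs be the same for all $f_0$. Suppose that one input field is a fixed centered Gaussian Mat\'ern field of smoothness $\kappa$, plus an independent Gaussian nugget of fixed variance $\tau^2\ge0$. Define $\alpha^*$ in the following cases.
\begin{itemize}
\item[(a)] If $\tau=0$, Assumption~\ref{ass:smooth} holds and $v_n=o(\log n)$, then $\alpha^*=\min\{w,\gamma\}$.
\item[(b)] If $\tau=0$, Assumption~\ref{ass:smooth} holds and $\delta_n^d/\log n\to\infty$, then
\[
\alpha^*=\min\big\{w,\ 1/2,\ \max\{2\beta,\gamma+\theta\mu\}\big\}.
\]
\item[(c)] If $\tau>0$ and Assumption~\ref{ass:tail} holds, then $\alpha^*=\min\{w,1/2\}$.
\end{itemize}
In each case, for every $\varepsilon>0$ and with $\Xi_n=0$,
\begin{gather*}
\lim_{n\to\infty}\ \sup_{f_0\in\F}P\big(\|\hat f_n-f_0\|_n^2>n^{\alpha^*-1+\varepsilon}\big)=0,\\
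\liminf_{n\to\infty}\ \inf_{\tilde f}\sup_{f_0\in\F}P\big(\|\tilde f-f_0\|_n^2>n^{\alpha^*-1-\varepsilon}\big)\ge\tfrac12,
\end{gather*}
where the infimum is over all estimators. Both statements also hold for $\|\cdot\|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

The exponent $\psi+\beta$ in \cite{thakur} comes from the count $r^2+rD$. It equals $w$ for the fully connected network with $\beta\le\psi$, and Theorem~\ref{thm:any}(i) recovers that rate, including its logarithm. If $\beta>\psi$, or for the tree with $\beta>0$, then $w>\psi+\beta$. Theorem~\ref{thm:minimax} gives $\alpha^*=w$ whenever $w\le\gamma$, so in our setting $w$ cannot be replaced by $\psi+\beta$.

\section{Results and Discussion}\label{sec:result}
\subsection{Rates for Bounded Neighborhoods}
If $\delta_n$ is bounded, the condition $v_n=o(\log n)$ reads $V_1V_2=o((\log n)^{\kappa/d})$. For $\kappa\ge d/2$ it follows from the condition $V_1V_2=o(\sqrt{\log n})$ of \cite{thakur}. By Theorem~\ref{thm:minimax}(a), the network then behaves like a model with $\min\{W,n^\gamma\}$ parameters. Counting weights gives the right exponent up to $n^\gamma$ weights, and further weights leave the exponent unchanged.

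Gaussian Mat\'ern covariates and their linear combinations, the kind of design simulated in \cite{thakur}, satisfy Assumption~\ref{ass:smooth}. Table~\ref{tab} evaluates the exponents at the four values of $\kappa$ used there. If the neighboring responses carry their own Gaussian white noise on top of a Mat\'ern signal, case (c) applies and the better of the two classical bounds is optimal.

\begin{table}[ht]
\centering
\caption{Exponent $a$ of the squared error $n^{-a+o(1)}$ for the fully connected network with $d=2$, $\beta=0.1$, $\psi=0.8$ and fixed $V_1,V_2$. The last three rows are minimax.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
&$\kappa=0.5$&$\kappa=1$&$\kappa=1.5$&$\kappa=2$\\
\midrule
Theorem 3 of \cite{thakur}&0.100&0.100&0.100&0.100\\
Norm-based bound&0.500&0.500&0.500&0.500\\
\midrule
(a) volume $o(\log n)$&0.600&0.667&0.714&0.750\\
(b) volume $\gg\log n$&0.580&0.633&0.671&0.700\\
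(c) nugget&0.500&0.500&0.500&0.500\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rates for Unbounded Neighborhoods}
Fix $V_1,V_2$, let $\beta\ge1/4$, and suppose there is no nugget. The minimax squared error is $n^{\gamma-1+o(1)}$ if $\delta_n\ll(\log n)^{1/d}$, and it is $n^{-1/2+o(1)}$ if $\delta_n\gg(\log n)^{1/d}$. For $d\ge2$ this transition lies inside the range $\delta_n=o(\log n)$ allowed in \cite{thakur}.

The scale $\log n$ has a simple informal explanation. A network can multiply $k$ inputs at the price of a factor $c^k$ in amplitude. A neighborhood holds about $\delta_n^d$ nearly independent sites, which yield about $(\delta_n^d/k)^k$ products. For this number to be a power of $n$ while $c^k=n^{-o(1)}$, one needs $\delta_n^d/\log n\to\infty$. Sites added by infill do not have this effect, because their innovations are small.

\section{Conclusion}
For smooth input fields and neighborhoods of volume $o(\log n)$, the localized 2-DNN with bounded weight norms attains the exponent of $\ell_1$-constrained linear regression, at every width and lattice resolution. For Mat\'ern inputs, least squares attains the minimax exponent in this regime, on larger neighborhoods, and under a nugget. We have not determined the factors $n^{o(1)}$, or the exponent between cases (a) and (b), which includes $\delta_n^d\asymp\log n$. As in \cite{thakur}, the replicates are independent, and the approximation and optimization errors remain as explicit terms.

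\section*{Declarations}
Data and code availability: no data or code were used.

\appendix
\section{Auxiliary Lemmas}
Given points $z_1,\dots,z_n$ and independent standard normal variables $g_t$, let
\[
\G(\mathcal H)=E\sup_{h\in\mathcal H}\frac1n\sum_{t=1}^ng_th(z_t).
\]
This functional is monotone and additive over Minkowski sums. Translating $\mathcal H$ or taking its convex hull leaves it unchanged. It is at most $a$ if all members of $\mathcal H$ are within uniform distance $a$ of one function. Every subclass of $\F$ has a countable pointwise dense subset, so the suprema below are measurable. Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|\tanh^{(q)}(x)|\le q!\,2^q\qquad(x\in\R,\ q\ge0).
\end{equation}

Call $(Q,\Delta)$ \emph{admissible} if there are a Borel set $\mathcal K$ with $P(Z\notin\mathcal K)\le n^{-2}$ and a partition of $\F$ into at most $e^Q$ pieces, such that every piece has $\G\le\Delta$ for all $z_1,\dots,z_n\in\mathcal K$. The first lemma is a standard localization argument.

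\begin{lemma}\label{lem:ls}
Let $(Q,\Delta)$ be admissible and put $x=Q+2\log(nV_2)$. With probability at least $1-C/n$, \eqref{eq:emp} holds with $\zeta_n=x/n+\Delta$ and \eqref{eq:pop} holds with $\zeta_n=V_2^2x/n+V_2\Delta$.
\end{lemma}
\begin{proof}
We condition on the event that all $Z_t$ lie in $\mathcal K$, which has probability at least $1-1/n$. Let $u_j=2^j/n$ for $0\le j\le\lceil\log_2(2nV_2)\rceil$. Note that $|f|\le V_2$ for $f\in\F$.

\step1 Fix the design. For a piece $\mathcal P$, let $T=\{f-f^*:f\in\mathcal P,\ \|f-f^*\|_n\le u_j\}$, ignoring empty sets. Generic chaining and the majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{vershynin} give, for independent sub-Gaussian errors and with probability at least $1-4e^{-x}$,
\[
\sup_{h\in T}\frac1n\sum_t\epsilon_th(Z_t)\le C\sigma\Big(\G(T)+\sqrt{x/n}\,\sup_{h\in T}\|h\|_n\Big)\le C\big(\Delta+u_j\sqrt{x/n}\big).
\]
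A union bound over the pieces and over $j$ costs probability at most $C/n$. Put $\hat h=\hat f_n-f^*$ and choose $j$ with $\|\hat h\|_n\le u_j\le2\|\hat h\|_n+1/n$. Expanding $\mathbb L_n(\hat f_n)\le\mathbb L_n(f^*)+\Xi_n$ gives
\[
\|\hat f_n-f_0\|_n^2\le\|f^*-f_0\|_n^2+\Xi_n+C\big\{\Delta+(\|\hat h\|_n+1/n)\sqrt{x/n}\big\}.
\]
The triangle inequality and Young's inequality now yield \eqref{eq:emp}.

\step2 Under the conditioning, the $Z_t$ are independent with law $P'=P(Z\in\cdot\mid Z\in\mathcal K)$. Define $T$ as before with the norm of $L^2(P')$, and let $S=\sup_{h\in T}(\|h\|_{P'}^2-\|h\|_n^2)$. Symmetrization, contraction and the comparison of Rademacher and Gaussian averages give $ES\le CV_2\Delta$. Also $h^2\le4V_2^2$ and $\Var_{P'}(h^2)\le4V_2^2u_j^2$. Talagrand's concentration inequality \cite[Theorem 12.5]{blm} therefore gives, with probability at least $1-e^{-x}$,
\[
S\le C\big(V_2\Delta+V_2u_j\sqrt{x/n}+V_2^2x/n\big).
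\]
The same union bound shows that $\|\hat h\|_{P'}^2\le2\|\hat h\|_n^2+C(V_2\Delta+V_2^2x/n)$. Since $\|\hat h\|^2\le\|\hat h\|_{P'}^2+4V_2^2/n^2$, Step-1 gives \eqref{eq:pop}.
\end{proof}

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{ass:smooth} there are an index set $\mathcal J=\bigsqcup_{\ell\ge0}\mathcal J_\ell$ and deterministic vectors $\chi_j\in\R^D$ such that, almost surely and with absolute convergence,
\[
Z=\sum_{j\in\mathcal J}(\mathsf g_j+\mathsf u_j)\chi_j,\qquad|\mathcal J_\ell|\le C\delta_n^d2^{d\ell},\qquad\max_{l\le D}\sum_{j\in\mathcal J_\ell}|\chi_{j,l}|\le C.
\]
The $\mathsf g_j$ are jointly centered Gaussian. For $j\in\mathcal J_\ell$, both $(E\mathsf g_j^2)^{1/2}$ and $|\mathsf u_j|$ are at most $A'2^{-\kappa\ell}$, where $A'$ is a constant.
\end{lemma}
\begin{proof}
Let $I_\ell$ be tensor Lagrange interpolation of degree $\lfloor\kappa\rfloor$ in each variable on every half-open dyadic cube of side $2^{-\ell}$, with interior nodes in fixed relative positions. Put $I_{-1}=0$. These operators are uniformly bounded in the supremum norm on each cube, and they reproduce polynomials of degree $\lfloor\kappa\rfloor$. Hence $\sup_\s\|F(\s)-I_\ell F(\s)\|\le C2^{-\kappa\ell}$ for $(\kappa,A)$-smooth $F$.

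On each cube of level $\ell$, expand the polynomial $I_\ell F-I_{\ell-1}F$ in the Lagrange basis. Its coefficients are its values at the nodes. They are linear in $F$ and have norm at most $A'2^{-\kappa\ell}$. At most $C\delta_n^d2^{d\ell}$ cubes meet the neighborhood. Apply this to each $G_k$ and $U_k$ and sum over $\ell$. The vector $\chi_j$ holds the values of one basis function at the sites, in the coordinates of the corresponding field, and is zero elsewhere.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $v=v_n\ge1$. Choose $q>d/\kappa$ with $q/(2q+2)\le\gamma+\varepsilon/3$, and then $s,s'$ with $d/q<s<s'<\kappa$.

\step1 \emph{Weights.} Let $\ell_0=\lceil\kappa^{-1}\log_2V\rceil$, so that $|\mathcal J_\ell|\le Cv2^{d(\ell-\ell_0)}$. For $j\in\mathcal J_\ell$ put
\[
b_j=c_0V^{-1}2^{-s'|\ell-\ell_0|},\qquad\rho_j=2^{1+s(\ell-\ell_0)_+}.
\]
Since $s<s'$, Lemma~\ref{lem:exp} lets us fix $c_0>0$ so that
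\begin{equation}\label{eq:small}
\max_{l\le D}\sum_j\rho_jb_j|\chi_{j,l}|\le\frac1{16V}.
\end{equation}
For a finitely supported multi-index $\mathbf m$ on $\mathcal J$, write $\rho^{\mathbf m}=\prod_j\rho_j^{m_j}$. Since $\rho_j\ge2$ and $sq>d$,
\begin{equation}\label{eq:count}
\Lambda:=\sum_{\mathbf m}(\rho^{\mathbf m})^{-q}=\prod_j(1-\rho_j^{-q})^{-1}\le\exp\Big(C\sum_j\rho_j^{-q}\Big)\le e^{Cv}.
\end{equation}

\step2 \emph{A few cells carry the input law.} Let $\mathsf B=\prod_j[-b_j,b_j]\subset\R^{\mathcal J}$. For $j\in\mathcal J_\ell$, the ratio $x_\ell=b_j/(A'2^{-\kappa\ell})$ satisfies
\[
x_\ell\ge c\,2^{\kappa(\ell-\ell_0)-s'|\ell-\ell_0|}.
\]
By \v Sid\'ak's inequality \cite{sidak}, the centered Gaussian probability of a symmetric box is at least the product of its marginal probabilities. So for $a>0$ and $g\sim N(0,1)$,
\[
\varphi(a):=-\log P(\mathsf g\in a\mathsf B)\le Cv\sum_{\ell\ge0}2^{d(\ell-\ell_0)}\big\{-\log P(|g|\le ax_\ell)\big\}\le C_av.
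\]
For the last inequality, note that $-\log P(|g|\le x)$ is at most $C\log(e/x)$ for $x\le1$, and at most $Ce^{-x^2/2}$ for $x\ge1$.

Let $\mathsf H$ be the unit ball of the Cameron--Martin space of $\mathsf g$. We use two standard facts \cite{bogachev}, Borell's inequality and the Cameron--Martin lower bound for symmetric sets. For $a,y>0$,
\[
P(\mathsf g\in a\mathsf B+y\mathsf H)\ge\Phi\big(\Phi^{-1}(e^{-\varphi(a)})+y\big),\qquad
P(\mathsf g\in h+a\mathsf B)\ge e^{-y^2/2-\varphi(a)}\quad(h\in y\mathsf H).
\]
Take $y=\sqrt{2\varphi(1/4)}+2\sqrt{\log n}$. The first fact gives $P(\mathsf g\notin\frac14\mathsf B+y\mathsf H)\le n^{-2}$.

Suppose that $h_1,\dots,h_{K_1}\in y\mathsf H$ have pairwise differences outside $\frac14\mathsf B$. Then the sets $ah_i+\frac a8\mathsf B$ are disjoint, and the second fact gives
\[
\log K_1\le a^2y^2/2+\varphi(a/8)\le4a^2\log n+C_av.
\]
Choose $4a^2=\varepsilon/3$ and take a maximal such family. The sets $h_i+\frac12\mathsf B$ then cover $\frac14\mathsf B+y\mathsf H$.

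The sequence $\mathsf u$ lies in a box that is covered by $K_2=\prod_\ell\lceil2/x_\ell\rceil^{|\mathcal J_\ell|}$ translates of $\frac12\mathsf B$. The factors with $\ell\ge\ell_0+C$ equal one, and the bound on $x_\ell$ gives $\log K_2\le Cv$.

Hence, with probability at least $1-n^{-2}$, the sequence $\mathsf g+\mathsf u$ lies in one of $K_1K_2$ sets $h+\mathsf B$. By \eqref{eq:small} and Lemma~\ref{lem:exp}, those for which $\sum_jh_j\chi_j$ does not converge absolutely have probability zero, and we discard them. We obtain $K\le e^{Cv}n^{\varepsilon/3}$ points $z^{(k)}\in\R^D$ such that $P(Z\notin\mathcal K)\le n^{-2}$ for the compact set
\[
\mathcal K=\bigcup_{k\le K}\Big\{z^{(k)}+\sum_j\xi_jb_j\chi_j:\ \xi\in[-1,1]^{\mathcal J}\Big\}.
\]
For each $z\in\mathcal K$ fix one representation $(k(z),\xi(z))$.

\step3 \emph{On each cell the class lies in a weighted $\ell_1$ ball.} The power series $u=\sum_{\mathbf m}u_{\mathbf m}\xi^{\mathbf m}$ with $\|u\|_\rho=\sum_{\mathbf m}\rho^{\mathbf m}|u_{\mathbf m}|<\infty$ form a Banach algebra. Evaluation at a point of $[-1,1]^{\mathcal J}$ is a continuous homomorphism. By \eqref{eq:cauchy}, for every real $x$,
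\[
\|u\|_\rho\le\tfrac14\quad\Longrightarrow\quad\|\tanh(x+u)-\tanh x\|_\rho\le\sum_{i\ge1}(2\|u\|_\rho)^i\le4\|u\|_\rho.
\]
Substitute $z=z^{(k)}+\sum_j\xi_jb_j\chi_j$ in \eqref{eq:net}, and follow the norm of the nonconstant part through the network. For each input it is at most $1/(16V)$, by \eqref{eq:small}. In the first layer it is at most $1/(16V_2)$ before the activation and $1/(4V_2)$ after it. In the second layer these bounds are $1/4$ and $1$. At the output it is at most $V_2$. The constant term $f(z^{(k)})$ is also at most $V_2$ in modulus.

List the multi-indices as $\mathbf m_1,\mathbf m_2,\dots$ with $\rho^{\mathbf m_i}$ nondecreasing. We have shown that every $f\in\F$ has coefficients $a_{k,i}(f)$ with
\begin{equation}\label{eq:series}
f(z)=\sum_{i\ge1}a_{k(z),i}(f)\,\xi(z)^{\mathbf m_i}\quad(z\in\mathcal K),\qquad\max_k\sum_{i\ge1}\rho^{\mathbf m_i}|a_{k,i}(f)|\le2V_2.
\end{equation}
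Moreover $\rho^{\mathbf m_i}\ge(i/\Lambda)^{1/q}$, by \eqref{eq:count}.

\step4 \emph{An admissible pair.} Let $N=\lceil n^{q/(2q+2)}\rceil\le n$. Cut $[-2V_2,2V_2]$ into $4n^2$ equal intervals. Partition $\F$ according to the intervals that contain $a_{k,i}(f)$ for $k\le K$ and $i\le N$. Then $Q=KN\log(4n^2)$. Within a piece, the sum of the first $N$ terms of \eqref{eq:series} varies by at most $V_2/n$, uniformly on $\mathcal K$.

For the other terms, fix $z_1,\dots,z_n\in\mathcal K$ and put
\[
X_{k,i}=\frac1n\sum_tg_t\,1\{k(z_t)=k\}\,\xi(z_t)^{\mathbf m_i}.
\]
These are centered Gaussian variables with variance at most $1/n$. The Gaussian maximal inequality, summed over dyadic blocks of $i$, gives
\[
E\sup_{i>N}i^{-1/q}|X_{k,i}|\le CN^{-1/q}\sqrt{(\log n)/n}.
\]
By \eqref{eq:series}, every piece therefore has $\G\le\Delta$, where
\[
\Delta=V_2/n+CV_2K\Lambda^{1/q}N^{-1/q}\sqrt{(\log n)/n}.
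\]
Now $N^{-1/q}n^{-1/2}\le N/n\le2n^{\gamma-1+\varepsilon/3}$ and $V_2\le v^{\kappa/d}$. Lemma~\ref{lem:ls} gives the rate $e^{Cv}n^{\gamma-1+2\varepsilon/3}\log n$, which proves the first assertion. If $v=o(\log n)$, then $e^{Cv}=n^{o(1)}$, and the second follows.\qed

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}
Let $R=C_1\sqrt{\log(nD)}\ge1$, with $C_1$ so large that $P(\|Z\|_\infty>R)\le n^{-2}/2$.

\step1 Let $\mathcal S$ and $\mathcal H$ be the classes of all possible arguments of a first-layer and a second-layer activation. Then $\mathcal S=V_1\conv\{\pm1,\pm z_l\}$ and $\mathcal H\subset V_2\conv\{\pm1\}+V_2\conv(\tanh\mathcal S)$. The class $\F$ is related to $\mathcal H$ in the same way. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{vershynin} says that reducing the variances of all increments of a centered Gaussian process cannot increase its expected supremum. Thus applying $\tanh$ does not increase $\G$. At any points of $[-2R,2R]^D$ we get
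\begin{equation}\label{eq:G}
\G(\mathcal S)\le CV_1R\sqrt{L/n},\qquad\G(\mathcal H)\le CVR\sqrt{L/n},\qquad\G(\F)\le CV_1V_2^2R\sqrt{L/n}.
\end{equation}
So $(0,CV_1V_2^2L/\sqrt n)$ is admissible, which gives the second term in (i).

\step2 Let $\mathsf E\subset\R^D$ be a subspace of dimension at most $m\ge1$, and let $0\le\rho\le R$. Let $\mathcal K$ be the set of $z\in[-R,R]^D$ within $\ell_\infty$ distance $\rho$ of $\mathsf E$. For $z_t\in\mathcal K$ write $z_t=\bar z_t+e_t$, with $\bar z_t\in\mathsf E$ and $\|e_t\|_\infty\le\rho$.

The affine functions on $\mathsf E\cap[-2R,2R]^D$ form a space of dimension at most $m+1$. In its supremum norm, $\mathcal S$ lies in the ball of radius $2RV_1$. Each second-layer weight vector, and the output vector, lies in an $\ell_1$ ball of radius $V_2$ in $\R^{r+1}$. Partition all these balls into sets of diameter at most $1/(nV_2^2)$. By the volume bound, this splits $\F$ into at most $e^Q$ pieces, where
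\[
Q=C(r^2+Mm)L.
\]
Two networks in one piece differ by at most $3/n$ at each $\bar z_t$.

\step3 Put $y_t=\bar z_t+ue_t$, which lies in $[-2R,2R]^D$ for $0\le u\le1$. The chain rule gives, with $H_i\in\mathcal H$ and $S_{ij}\in\mathcal S$,
\[
f(z_t)-f(\bar z_t)=\int_0^1\sum_{i,j,l\ge1}\vartheta_i\nu_{ij}\upsilon_{ijl}\,\sech^2(H_i(y_t))\sech^2(S_{ij}(y_t))\,e_{t,l}\,du.
\]
For fixed $u$, the integrand, as a vector indexed by $t$, belongs to $V_1V_2^2\conv\mathcal T_u$, where
\[
\mathcal T_u=\big\{\big(\sech^2(H(y_t))\sech^2(S(y_t))\,(\pm e_{t,l})\big)_t:\ H\in\mathcal H,\ S\in\mathcal S,\ l\le D\big\}.
\]
For $|e|,|e'|\le\rho$, the increments of $(x,y,e)\mapsto e\sech^2x\sech^2y$ are at most $\rho|x-x'|+\rho|y-y'|+|e-e'|$. Compare with a sum of three independent Gaussian processes by Sudakov--Fernique, and use \eqref{eq:G}:
\[
\G(\mathcal T_u)\le\sqrt3\big\{\rho\,\G(\mathcal H)+\rho\,\G(\mathcal S)+C\rho\sqrt{L/n}\big\}\le C\rho VR\sqrt{L/n}.
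\]
After integration over $u$, every piece has $\G\le\Delta=3/n+C\rho V_1^2V_2^3R\sqrt{L/n}$.

\step4 With $\mathsf E=\R^D$ and $\rho=0$, the pair $(CWL,3/n)$ is admissible. Lemma~\ref{lem:ls} completes (i).

For (ii) we may assume $M\delta_n^d\le\sqrt n$, since otherwise (i) is stronger. Let $\mathsf E$ be spanned by the $\chi_j$ of levels at most $\ell$ in Lemma~\ref{lem:exp}, so that $m\le C\delta_n^d2^{d\ell}$. Each coordinate of the rest of the series is a centered Gaussian variable with standard deviation at most $C2^{-\kappa\ell}$, plus a term bounded by $C2^{-\kappa\ell}$. With $\rho=2^{-\kappa\ell}R$ and $C_1$ large, we get $P(Z\notin\mathcal K)\le n^{-2}$. Lemma~\ref{lem:ls} gives the rate
\[
V^4L^{3/2}\big(r^2+M\delta_n^d2^{d\ell}+2^{-\kappa\ell}\sqrt n\big)/n.
\]
Choosing $\ell\ge0$ with $2^{(d+\kappa)\ell}\asymp\sqrt n/(M\delta_n^d)$ proves (ii).\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
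The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:any} with $f^*=f_0$. For the lower bounds we use three lemmas. Constants may now also depend on the Mat\'ern parameters, on $\tau$ and on the lattice.

\begin{lemma}\label{lem:pack}
Let $k\ge3$ be odd, and let $\mathsf I_1,\dots,\mathsf I_{2k}$ be disjoint blocks of input coordinates. The first $k$ blocks have size $m_1$, the next $k-1$ have size $m_2$, and the last has size $m_3$. Put $R_1=m_1^k$, $R_2=m_2^{k-1}$ and $N=R_1R_2m_3$. Assume the following.
\begin{itemize}
\item[(1)] $N\ge8$ and $2\max\{R_1,R_2\}\le r$. For the fully connected network, $m_2=1$ or $m_3=1$.
\item[(2)] These coordinates are jointly centered Gaussian. Their covariance matrix dominates the diagonal matrix with entries $\varsigma_b^2$ on $\mathsf I_b$.
\item[(3)] $\Var(\sum_{l\in B}Z_l)\le C_0|B|$ whenever $B$ consists of at most one coordinate from each block.
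\end{itemize}
Then $\F$ contains at least $2^{N/8}$ functions bounded by $1$ whose pairwise squared distances in $\|\cdot\|$ are at least $c^kN^{-1}\prod_{b=1}^{2k}\varsigma_b^2$. Here $c>0$ depends only on $C_0$.
\end{lemma}
\begin{proof}
We encode $N$ signs in mixed derivatives of order $2k$.

\step1 \emph{The networks.} Let $i$ range over $\mathsf I_1\times\dots\times\mathsf I_k$, let $j$ range over $\mathsf I_{k+1}\times\dots\times\mathsf I_{2k-1}$, and let $l\in\mathsf I_{2k}$. We identify a tuple with its set of coordinates, and write $z[i]$ for the sum of $z$ over that set. For $\omega\in\{\pm1\}^N$ put $h_i=\tanh(z[i]/k)$ and
\[
H_i=\begin{cases}
\displaystyle\frac1{R_2}\sum_j\tanh\Big(\frac1k\Big(z[j]+\frac1{m_3}\sum_l\omega_{ijl}z_l\Big)\Big),&m_3>1,\\[3mm]
\displaystyle\frac1{R_2}\sum_j\omega_{ijl}\tanh\Big(\frac{z[j]+z_l}k\Big),&m_3=1.
\end{cases}
\]
For $0<a\le1/16$, to be chosen later, define
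\[
f_\omega=\frac1{R_1}\sum_i\tanh\big(\tfrac12+a(h_i+H_i)\big).
\]
All the $\ell_1$ norms in \eqref{eq:net} are at most one. Each of the $R_1$ second-layer nodes uses $1+R_2\le r$ first-layer nodes. The number of distinct first-layer nodes is at most $2R_1$ if $m_2=1$, and at most $R_1+R_2$ if $m_3=1$. So $f_\omega\in\F$ for either architecture.

\step2 \emph{Bounds on mixed derivatives.} Fix $I=(i,j,l)$, and put $J=(j,l)$ and $T=h_i+H_i$. Let $\partial_B$ differentiate once in each coordinate of $B$. A summand of $f_\omega$ with index $i'\ne i$ does not depend on some coordinate of $i$. Hence
\begin{equation}\label{eq:taylor}
\partial_If_\omega=\frac1{R_1}\sum_{q\ge0}t_qa^q\,\partial_I(T^q),\qquad t_q=\frac{\tanh^{(q)}(1/2)}{q!}.
\end{equation}
Here $|t_q|\le2^q$, $t_2\ne0$ and $|aT|\le1/8$.

For $B\subset I$, let $m(B)$ be the product of the sizes of those blocks among $\mathsf I_{k+1},\dots,\mathsf I_{2k}$ that meet $B$. At a fixed point $z$, define
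\[
[u]=\sum_{B\subset I}4^{-|B|}m(B)\,|\partial_Bu(z)|.
\]
Leibniz's rule gives $[uu']\le[u][u']$. By \eqref{eq:cauchy},
\[
|\partial_Bh_i|\le|B|!\,(2/k)^{|B|}\quad(B\subset i),\qquad|\partial_BH_i|\le|B|!\,(2/k)^{|B|}/m(B)\quad(B\subset J).
\]
For the second bound, only a fraction $1/m(B\cap j)$ of the summands of $H_i$ involve all of $B\cap j$, and differentiating in $z_l$ gives a further factor $1/m_3$. The derivatives for other $B\subset I$ vanish. So $[h_i]$ and $[H_i]$ are each at most $\sum_q\binom kq q!\,(2k)^{-q}\le2$. It follows that
\begin{equation}\label{eq:power}
|\partial_I(T^q)|\le4^q16^k/(R_2m_3).
\end{equation}

\step3 \emph{The quadratic term determines the sign.} In \eqref{eq:taylor} the terms $q=0,1$ vanish, and $\partial_I(T^2)=2\,\partial_ih_i\,\partial_JH_i$. Let $S_1$ be the argument of $\tanh$ in $h_i$, and $S_2$ its argument in the $j$th summand of $H_i$, both evaluated at $Z$. Using \eqref{eq:power} for $q\ge3$, we obtain
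\begin{equation}\label{eq:sign}
\big|N\,E\partial_If_\omega(Z)-2t_2a^2\omega_I\mathcal E\big|\le1024\,a^316^k,\qquad\mathcal E=k^{-2k}E\big\{\tanh^{(k)}(S_1)\tanh^{(k)}(S_2)\big\}.
\end{equation}
The pair $(S_1,S_2)$ is centered Gaussian. By (3), both variances are at most $C_0(\sqrt{k-1}+1)^2/k^2\le2C_0/k$. Differentiating the Fourier integral of $\sech^2$ gives, for odd $k$,
\[
\tanh^{(k)}(x)=(-1)^{(k-1)/2}\int_0^\infty\frac{u^k\cos(ux)}{\sinh(\pi u/2)}\,du.
\]
Also
\[
E\cos(u_1S_1)\cos(u_2S_2)=e^{-(u_1^2\Var S_1+u_2^2\Var S_2)/2}\cosh(u_1u_2\,ES_1S_2)\ge e^{-C_0(u_1^2+u_2^2)/k}.
\]
The integrand of the resulting double integral is positive, so
\[
\mathcal E\ge\Big(k^{-k}\int_k^{k+1}\frac{u^ke^{-C_0u^2/k}}{\sinh(\pi u/2)}\,du\Big)^2\ge c_1^k,\qquad c_1=e^{-8C_0-2\pi}.
\]
Choose $a=|t_2|(c_1/16)^k/1024$. Then \eqref{eq:sign} gives, for all $\omega$ and $I$,
\[
\operatorname{sign}(t_2)\,\omega_I\,E\partial_If_\omega(Z)\ge|t_2|a^2c_1^k/N\ge c_2^k/N,
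\]
where $c_2>0$ depends only on $C_0$.

\step4 \emph{Separation.} By (2), we can realize the coordinates in $\mathsf I_b$ as $\varsigma_bg_l+Z'_l$, where the $g_l$ are independent standard normal variables, independent of $Z'$. The $N$ products $g_I=\prod_{l\in I}g_l$ are orthonormal. Gaussian integration by parts gives $E\{f_\omega(Z)g_I\}=(\prod_b\varsigma_b)\,E\partial_If_\omega(Z)$. By Bessel's inequality and Step-3,
\[
\|f_\omega-f_{\omega'}\|^2\ge\#\{I:\omega_I\ne\omega'_I\}\;c_2^{2k}N^{-2}\prod_b\varsigma_b^2.
\]
The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsybakov} supplies at least $2^{N/8}$ sign vectors that differ pairwise in at least $N/8$ places.
\end{proof}

The next lemma uses the passage from global to local packings of \cite{yang}.

\begin{lemma}\label{lem:fano}
Let $N/\log n\to\infty$. Suppose that $\F$ contains at least $2^{N/8}$ functions bounded by $1$ whose pairwise squared distances in $\|\cdot\|$ exceed $N/n$. Then, for large $n$ and in either norm, every estimator has squared error at least $cN/(n\log n)$ with probability at least $1/2$ under some $f_0\in\F$.
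\end{lemma}
\begin{proof}
Let $u_0=\sqrt{N/n}$ and $J=\lceil\log_2(2\sqrt n)\rceil$. Let $n_j$ be the largest number of these functions in a closed ball of radius $2^ju_0$ centered at one of them. Then $n_0=1$ and $n_J\ge2^{N/8}$, so $n_j/n_{j-1}\ge2^{N/(8J)}$ for some $j\ge1$. Put $u=2^{j-1}u_0$. In a ball attaining $n_j$, a maximal subset with pairwise distances exceeding $u$ has at least $n_j/n_{j-1}$ elements. We thus get $K=\lceil2^{N/(8J)}\rceil$ functions with pairwise distances in $[u,4u]$. Note that $\log K\asymp N/\log n\to\infty$.

Let $u_*^2=\sigma^2\log K/(32n)$, and multiply these functions by $\lambda=u_*/u$. Since $\lambda^2=O(1/\log n)$, they stay in $\F$ for large $n$. The Kullback--Leibler divergence between any two of the data laws is at most $n(4u_*)^2/(2\sigma^2)=\frac14\log K$. By Fano's inequality, every test among them has average error probability at least $3/4-\log2/\log K$.

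A difference $h$ of two scaled functions satisfies $h^2\le4\lambda^2$ and $\|h\|\ge u_*$. The multiplicative Chernoff bound gives
\[
P(\|h\|_n^2\le u_*^2/2)\le\exp\{-nu_*^2/(32\lambda^2)\}\le e^{-N/32}.
\]
Since $K^2e^{-N/32}\to0$, with probability tending to one all pairs are more than $u_*/\sqrt2$ apart in both norms. On that event, an estimator with squared error below $u_*^2/8$ identifies the true function by minimum distance. The lemma follows.
\end{proof}

The last lemma is a version with several scales of a classical eigenvalue bound for kernel matrices \cite{schaback}.

\begin{lemma}\label{lem:cov}
Let $G$ be a Mat\'ern field of smoothness $\kappa$. Suppose that finitely many open balls with centers $\s_l$ and radii $h_l\le1$ are disjoint, and that the radii take at most $k_0$ distinct values. Then, for all real $x_l$,
\[
\Var\Big(\sum_lx_lG(\s_l)\Big)\ge\frac c{k_0}\sum_lx_l^2h_l^{2\kappa}.
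\]
\end{lemma}
\begin{proof}
Fix a smooth function $\phi$ supported in the open unit ball, with $\phi(0)=1$. Put $X=\sum_lx_l^2h_l^{2\kappa}$ and $u=\sum_lx_lh_l^{2\kappa}\phi((\cdot-\s_l)/h_l)$. Let $u_h$ be the sum of the terms with $h_l=h$. Their supports are disjoint, so for integers $q\ge0$ the Sobolev norms satisfy
\[
\|u_h\|_{H^q}^2\le Ch^{d-2q}\sum_{h_l=h}x_l^2h^{4\kappa}.
\]
H\"older's inequality on the Fourier side extends this to $q=\kappa+d/2$. Hence $\|u\|_{H^{\kappa+d/2}}^2\le Ck_0X$. Fourier inversion, the Cauchy--Schwarz inequality and the form of the spectral density give
\[
X^2=\Big(\sum_lx_lu(\s_l)\Big)^2\le C\|u\|_{H^{\kappa+d/2}}^2\Var\Big(\sum_lx_lG(\s_l)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
We take all blocks from the Mat\'ern input field.

\step1 Call $(b_1,b_2,b_3)$ \emph{feasible} if $b_1,b_2\in\{0\}\cup(0,\beta)$, $b_3\in[0,\psi)$ and $0<b:=b_1+b_2+b_3<1/2$. For the fully connected network we also require $b_2b_3=0$. The feasible values of $b$ fill the interval $(0,\min\{w,1/2\})$. For odd $k\ge3$ with $k=o(\log n)$, put
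\[
m_1=\lfloor n^{b_1/k}\rfloor,\qquad m_2=\lfloor n^{b_2/(k-1)}\rfloor,\qquad m_3=\lfloor n^{b_3}\rfloor.
\]
Then $4^{-k}n^b\le N\le n^b$, so $N=n^{b+o(1)}$. Condition (1) of Lemma~\ref{lem:pack} holds for large $n$. If the squared separation in that lemma exceeds $N/n$, Lemma~\ref{lem:fano} gives the lower bound $n^{b-1+o(1)}$. It remains to achieve this with $b$ arbitrarily close to $\alpha^*$.

By \eqref{eq:growth}, $\eta_n^{-d}=n^{\psi+o(1)}$. So, for fixed $\psi'<\psi$ and $m\le n^{\psi'}$, a cube of fixed size contains $m$ lattice sites at mutual distance at least $cm^{-1/d}$ once $n$ is large.

\step2 \emph{Cases (a) and (c).} Fix an odd $k\ge3$ with $k-1>1/\psi$. In the unit ball around $\s_0$, take $2k$ cubes of fixed size at positive distance from each other and from $\s_0$. Place one block in each cube, as in Step-1. Condition (3) holds because $k$ is fixed.

In case (a), Lemma~\ref{lem:cov} gives condition (2) with $\varsigma_{b'}^2=c|\mathsf I_{b'}|^{-2\kappa/d}$ for each block $\mathsf I_{b'}$. The squared separation is at least $cN^{-1-2\kappa/d}$. This exceeds $N/n$ for large $n$ if $b<\gamma$.

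In case (c), condition (2) holds with all entries equal to $\tau^2$. The squared separation is at least $c/N$, which exceeds $N/n$ because $b<1/2$. This proves both cases.

\step3 \emph{Case (b).} Let $K_n=\delta_n^d/\log n\to\infty$, and let $k$ be the least odd integer with $k\ge3+\log n/\log K_n$. Then $k=o(\log n)$ and $m_1,m_2\le\sqrt{K_n}$. The first $2k-1$ blocks need at most $2k\sqrt{K_n}=o(\delta_n^d)$ sites. We can therefore place these in the neighborhood at mutual distance at least $2$ and at distance at least $3$ from $\s_0$. Place the last block in the unit ball around $\s_0$, as in Step-1.

Apply Lemma~\ref{lem:cov} with the two radii $1$ and $cm_3^{-1/d}$. It gives condition (2) with entries $c$ on the first $2k-1$ blocks and $cm_3^{-2\kappa/d}$ on the last, where $c$ does not depend on $k$. The sites of a set $B$ in condition (3) are $2$-separated, and the Mat\'ern covariance decays exponentially. So (3) holds with $C_0$ independent of $k$.

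Since $c^k=n^{-o(1)}$, the squared separation is at least $n^{-b-2\kappa b_3/d-o(1)}$. This exceeds $N/n$ for large $n$ if
\[
b_1+b_2+\frac{b_3}{1-\theta}<\frac12.
\]
With $b_3=0$ and $\beta>0$, we can let $b$ approach $\min\{2\beta,1/2\}$. Alternatively, let $b_1+b_2$ approach $x=\min\{\mu,1/2\}$, with $b_2=0$ for the fully connected network, and let $b_3$ approach $\min\{\psi,(1-\theta)(1/2-x)\}$. Then $b$ approaches $\min\{\mu+\psi,\gamma+\theta\mu,1/2\}$. The larger of these two limits is
\[
\min\big\{\max\{2\beta,\mu+\psi\},\ \max\{2\beta,\gamma+\theta\mu\},\ 1/2\big\}=\alpha^*.\qedhere
\]
\end{proof}

\end{document}
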